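# THE OPTIMAL RATE OF ROBUST GLOBAL ADAPTIVE EXPONENTIAL STABILIZATION OF DISCRETE-TIME SYSTEMS, WITH APPLICATION TO FREEWAY TRAFFIC CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how fast an unknown equilibrium of an uncertain discrete-time system can be stabilized when no dead-beat observer is available. We consider globally Lipschitz systems with vanishing perturbations and a nominal exponential stabilizer, with constants uniform in the unknown parameter. If the equilibrium input and output depend on $q$ unknown quantities and the equilibrium is detectable with gain $\Gamma$, a time-invariant feedback with $q+4$ states achieves robust global exponential stability with a rate of order $\Gamma^{-q}\ln\Gamma$. In the worst case, no causal feedback improves this order. Detectability is necessary for stabilizers that satisfy a linear bound at each equilibrium, and for all stabilizers when the output is the state. When a dead-beat observer exists, we show that the recurrence assumption of Karafyllis, Kontorinaki and Papageorgiou can be deleted for uniformly continuous systems with bounded state space and compact parameter set. The results are applied to freeways with density measurements only.

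## 1. Introduction

An exponentially stabilizing feedback often loses its exponential rate when it is made adaptive. Karafyllis, Kontorinaki and Papageorgiou [1, Theorem 2.1] avoided this loss for nonlinear discrete-time systems whose equilibrium depends on the unknown parameter. Their theorem needs bounded dynamics, a bounded parameter set and two observability assumptions. Assumption (H2) asks that the whole parameter be exactly computable from finitely many outputs near the equilibrium. Assumption (H3) asks that the outputs keep returning to the region where this is possible, however wrong the estimates are.

Later results weaken observability for other classes. The regulation-triggered schemes of [2,3] preserve the nominal rate, in [3] without parameter observability, for linearly parameterized, disturbance-free, continuous-time systems with measured state and known equilibrium. Exponential adaptive stabilization of compact families of linear systems was obtained in [4,5,6]. In particular, Shakouri, Heidema and van Waarde [6] treat every compact set of stabilizable discrete-time systems. Characterizations of regulation by controllability and detectability go back to Sontag [7]. These works do not determine the attainable rate when the equilibrium is unknown and perturbations prevent exact identification.

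The present work finds the order of this rate. For globally Lipschitz systems with uniform constants, we replace (H2), (H3) and boundedness by one detectability inequality with gain $\Gamma$, which is also necessary in the sense of Theorem 2.2. We obtain the exponential estimate of [1] for the entire closed-loop state, with a rate of order $\Gamma^{-q}\ln\Gamma$, and Theorem 2.3 shows that this order is optimal. Theorem 2.4 returns to the setting of [1] and retains dead-beat identification under a much weaker assumption than (H3).

Several ingredients are borrowed: the rejection of a controller that violates a decaying bound [4,6,8], state-norm estimators [9], and zooming [10], which was applied to parameter grids in [11]. The underlying static problem, locating a point from distances known up to a factor, was studied in [12] with path length as the cost. A direct analysis of zooming tests about $\Gamma^q$ candidates per halving of the error and waits about $\ln\Gamma$ steps for each. We gain two logarithms over this. A skipping rule makes the average cost of a test independent of $\Gamma$. An interleaved search order makes $O(\Gamma^q)$ tests reduce the error by a power of $\Gamma$.

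Section 2 contains the general results and their proofs. Section 3 applies them to the freeway model of [1,13], and Section 4 gives concluding remarks.

**Notation.**
* $\Re_+:=[0,+\infty)$, and $[x]$, $\lceil x\rceil$ are the floor and the ceiling of $x\in\Re$.
* $|x|$ is the maximum norm, and $Q(\alpha,r):=\{z\in\Re^q:|z-\alpha|\le r\}$. All cubes are closed.
* $y^{(p)}(t):=(y(t-1),\dots,y(t-p))$.

## 2. Exponential Stabilization of Systems with Unknown Parameters

### *2.I. Assumptions and main results*

Consider the system
$$x^+=f(d,\theta,x,u),\qquad y=h(d,\theta,x), \tag{2.1}$$
with state $x\in S$, input $u\in U$ and output $y\in Y$, where $S,U,Y$ are subsets of finite-dimensional spaces. The perturbation $d(t)\in D$ is arbitrary. The unknown constant $\theta$ belongs to an arbitrary non-empty set $\Theta$.

Two mappings $a:\Theta\to\Re^q$, $q\ge1$, and $b:\Theta\to\Re^{q'}$ are given. The first determines the equilibrium input and output. The second collects further quantities used by the nominal feedback, such as gains, and will not be identified. The case of [1] is $a(\theta)=\theta$, $b=0$. We write $\Lambda=a(\Theta)$, $a=a(\theta)$, $\hat a=a(\hat\theta)$, and similarly for $b$. For each $\theta$ there are $x^*=x^*(\theta)\in S$ and $u^*(a)\in U$, $y^*(a)\in Y$ with
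$$f(d,\theta,x^*,u^*(a))=x^*,\qquad h(d,\theta,x^*)=y^*(a)\qquad\text{for all }d\in D.$$

**Definition 2.1:** *A dynamic feedback $\xi^+=g(\xi,y)$, $u=\kappa(\xi,y)$, with finite-dimensional state $\xi=(\alpha,w)\in\Xi$, $\alpha\in\Lambda$, is an **adaptive exponential stabilizer** with rate $\sigma>0$ if there are a Lipschitz mapping $\xi^*(a)=(a,w^*(a))\in\Xi$ and a constant $M$ such that*
$$|x(t)-x^*|+|\xi(t)-\xi^*(a)|+|u(t)-u^*(a)|\le Me^{-\sigma t}\big(|x(0)-x^*|+|\xi(0)-\xi^*(a)|\big) \tag{2.2}$$
*for all $\theta$, all perturbations, all initial states in $S\times\Xi$ and all $t\ge0$. It is **regular** if, for some $M$ and all $a\in\Lambda$, $\xi\in\Xi$, $y\in Y$,*
$$|g(\xi,y)-\xi^*(a)|+|\kappa(\xi,y)-u^*(a)|\le M\big(|\xi-\xi^*(a)|+|y-y^*(a)|\big). \tag{2.3}$$

Regularity does not require continuity away from the equilibria. We use the following assumptions.

**(A1)** *There are $k:\Theta\times Y\to U$ with $k(\theta,y^*(a))=u^*(a)$ and constants $M_0\ge1$, $\sigma_0>0$ such that, for every $\theta$, all solutions of (2.1) with $u=k(\theta,y)$ satisfy $|x(t)-x^*|\le M_0e^{-\sigma_0t}|x(0)-x^*|$.*

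**(A2)** *There is $L\ge1$ such that, for all values of the arguments, $|b|\le L$ and*
$$|f(d,\theta,x,u)-f(d,\theta,\bar x,\bar u)|\le L|x-\bar x|+L|u-\bar u|,$$
$$|h(d,\theta,x)-h(d,\theta,\bar x)|\le L|x-\bar x|,\qquad |k(\theta,y)-k(\theta,\bar y)|\le L|y-\bar y|,$$
$$|k(\hat\theta,y)-k(\theta,y)|\le L|\hat a-a|+L|\hat b-b|\,|y-y^*(a)|,$$
$$|u^*(\hat a)-u^*(a)|+|y^*(\hat a)-y^*(a)|\le L|\hat a-a|.$$

**(A3)** *There are an integer $p\ge1$ and $\Gamma\ge2$ such that, for all $\theta\in\Theta$ and $\hat a\in\Lambda$, all solutions of (2.1) with the constant input $u\equiv u^*(\hat a)$ satisfy*
$$|x(p)-x^*|+|\hat a-a|\le\tfrac12\big(|x(0)-x^*|+|\hat a-a|\big)+\Gamma\max_{0\le t<p}|y(t)-y^*(\hat a)|.$$

Assumption (A3) says that the system cannot imitate a wrong equilibrium. It does not involve the feedback, and it does not require that anything be exactly computable. The sets $S,U,Y,\Lambda$ may be unbounded, and no continuity of $f,h$ in $\theta$ is assumed. We call a constant *structural* if it depends only on $q,q',L,M_0,\sigma_0,p$.

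**Theorem 2.2:** *Consider system (2.1) under assumptions (A1), (A2).*

1) *If (A3) holds, there is a regular adaptive exponential stabilizer with $q+4$ states and rate*
$$\sigma=c\,\Gamma^{-q}\ln\Gamma, \tag{2.4}$$
*where $c>0$ is structural.*

2) *If a regular adaptive exponential stabilizer exists, then (A3) holds for some $p,\Gamma$.*

3) *If $y=x$ and $Y=S$, an adaptive exponential stabilizer, regular or not, exists if and only if there is $\gamma>0$ with*
$$|f(d,\theta,y^*(\hat a),u^*(\hat a))-y^*(\hat a)|\ge\gamma|\hat a-a|\quad\text{for all }d\in D,\ \theta\in\Theta,\ \hat a\in\Lambda. \tag{2.5}$$

**Theorem 2.3:** *Let $q\ge1$ and $\Gamma\ge10$. The system*
$$x^+=d\,|u-\theta|,\qquad y=x\in[0,1],\qquad u,\theta\in[0,1]^q,\qquad d\in[2/\Gamma,1] \tag{2.6}$$
*satisfies (A1)–(A3) with $a=\theta$, $b=0$, $L=M_0=1$, any $\sigma_0>0$, any $p\ge2$ and gain $\Gamma$. For every rule that selects $u(t)$ as a function of $t,y(0),\dots,y(t)$, there are $\theta$ and a perturbation for which the solution with $x(0)=0$ satisfies*
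$$x(t+1)\ge\Gamma^{-1}\exp\big(-4\cdot10^q\,\Gamma^{-q}(\ln\Gamma)\,t\big)\quad\text{for all }t\ge0.$$

**Remark:** For fixed structural data with $p\ge2$, the best rate that can be guaranteed under (A1)–(A3) therefore has exact order $\Gamma^{-q}\ln\Gamma$ as $\Gamma\to\infty$. The exponent does not involve $q'$. System (2.6) admits no dead-beat identifier, since applying $u=\theta$ afterwards would give $x=0$.

We next drop (A1)–(A3) and return to the setting of [1], where $a=\theta\in\Theta\subseteq\Re^q$. Put $F(d,\theta,\hat\theta,x):=f(d,\theta,x,k(\hat\theta,h(d,\theta,x)))$. Apart from (H3), the hypotheses of [1, Theorem 2.1] are as follows. We impose them for every $\theta$, with constants and neighborhoods that may depend on $\theta$.

**(H1)** *The estimate in (A1) holds.*

**(H2)** *There are $p\ge1$, $A\subseteq Y^p$ and $\Psi:Y\times A\to\Theta$, independent of $\theta$, such that $A$ contains a neighborhood in $Y^p$ of $w^*:=(y^*,\dots,y^*)$. Along every solution with $u(t)=k(\hat\theta(t),y(t))$, for any sequence $\hat\theta(t)\in\Theta$, we have $\Psi(y(t),y^{(p)}(t))=\theta$ whenever $t\ge p$ and $y^{(p)}(t)\in A$.*

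**(B)** *The sets $f(D\times\Theta\times S\times U)$, $Y$, $\Theta$ are bounded. For some $L$, all $d$ and all $(x,w,\hat\theta)$ near $(x^*,w^*,\theta)$,*
$$|F(d,\theta,\hat\theta,x)-x^*|+|h(d,\theta,x)-y^*|\le L|x-x^*|+L|\hat\theta-\theta|,$$
$$|\Psi(h(d,\theta,x),w)-\theta|\le L|x-x^*|+L|w-w^*|.$$

Assumption (H3) of [1] requires a visit of $y^{(p)}$ to $A$ in every $m+1$ consecutive instants $t\ge p$, for *every* sequence of estimates. We replace it by the following.

**(H3′)** *There are an integer $T>p$ and $\theta_1,\dots,\theta_I\in\Theta$ such that, for every $\theta$, the following holds for $\hat\theta=\theta$ and for at least one $\hat\theta\in\{\theta_1,\dots,\theta_I\}$: every solution with $u=k(\hat\theta,y)$ has $y^{(p)}(t)\in A$ for some $t\in\{p,\dots,T-1\}$.*

If (H3) holds with the same $m$ for all $\theta$, then (H3′) holds with $I=1$ and $T=m+p+1$.

**Theorem 2.4:** *Suppose that (H1), (H2), (B) hold.*

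1) *Under (H3′), consider the feedback with state $(w,\hat\theta,\tau)\in Y^p\times\Theta\times\{0,\dots,(I+1)T-1\}$ given by*
$$w^+=(y,w_1,\dots,w_{p-1}),\qquad(\hat\theta^+,\tau^+)=\begin{cases}(\Psi(y,w),\,0),&w\in A,\\(\hat\theta,\ (\tau+1)\bmod(I+1)T),&w\notin A,\end{cases}$$
*with $u=k(\hat\theta,y)$ if $\tau<T$ and $u=k(\theta_{[\tau/T]},y)$ otherwise. It achieves $\hat\theta(t)=\theta$ for all $t\ge p+(I+2)T$. Moreover, for each $\theta$ there is $M$ such that all solutions $z=(x,w,\hat\theta,\tau)$ satisfy $|z(t)-z^*|\le Me^{-\sigma_0t}|z(0)-z^*|$, where $z^*=(x^*,w^*,\theta,0)$.*

2) *Assumption (H3′) holds automatically if $S$ is bounded, $\Theta$ is compact, and $F,h$ are uniformly continuous in $(\theta,\hat\theta,x)$, uniformly in $d$.*

### *2.II. A technical lemma*

Suppose that (A1)–(A3) hold. For a solution of (2.1) with $u(t)=k(\hat\theta(t),y(t))$, where the sequence $\hat\theta(t)\in\Theta$ is arbitrary, define
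$$\Delta(t)=|\hat a(t)-a|,\qquad E(t)=|x(t)-x^*|+\Delta(t),$$
$$\rho(t)=|y(t)-y^*(\hat a(t))|,\qquad J(t)=|\hat a(t+1)-\hat a(t)|.$$
Assumption (A2) gives $\rho\le LE$. Below, $C$ denotes structural constants that may change from line to line.

**Lemma 2.5:** *There are structural constants $\lambda\in[1/2,1)$, $C_0\ge1$, $\beta>0$ such that, with*
$$W(t):=\lambda^tE(0)+\sum_{s=0}^{t-1}\lambda^{t-1-s}\big(\rho(s)+J(s)\big),$$
*the following hold:*

**i)** $E(t)\le C_0\Gamma\,W(t)$.

**ii)** $E(t)\le C_0(W(t)+\Delta(t))$.

**iii)** *If $\hat\theta$ is constant on $[s,t]$ and $|\hat b-b|\le\beta$ there, then $E(t)\le C_0(\lambda^{t-s}E(s)+\Delta(s))$.*

**Proof:** Choose an integer $T_0\ge1$ with $M_0e^{-\sigma_0T_0}\le1/2$, and put $\lambda_0=2^{-1/T_0}$. Let $\phi(i,x,d(\cdot))$ be the solution of the nominal closed loop starting at $x$, and define
$$V(x)=\sup_{d(\cdot)}\ \max_{0\le i<T_0}\lambda_0^{-i}|\phi(i,x,d(\cdot))-x^*|.$$
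Then $V(x)\ge|x-x^*|$, $V(x^*)=0$, and $V$ has Lipschitz constant $L_V=2(L+L^3)^{T_0}$. Since $\lambda_0^{-T_0}|\phi(T_0,x,d(\cdot))-x^*|\le|x-x^*|$, each nominal step multiplies $V$ by at most $\lambda_0$. Hence
$$V(x^+)\le\lambda_0V(x)+L_VL\,|u-k(\theta,y)|. \tag{2.7}$$
Put $\lambda=\max\{(1+\lambda_0)/2,\,2^{-1/p}\}$ and $\beta=(\lambda-\lambda_0)/(L_VL^3)$.

By (A2), $|u-k(\theta,y)|\le L\Delta+L^2|\hat b-b|\,|x-x^*|$. If $|\hat b-b|\le\beta$, then (2.7) gives $V(x^+)\le\lambda V(x)+C\Delta$, and (iii) follows.

Exchanging $\theta$ and $\hat\theta$ in (A2) gives $|u-k(\theta,y)|\le L\Delta+2L^2\rho$. Thus
$$V(x(t))\le C\lambda^tE(0)+C\sum_{s<t}\lambda^{t-1-s}(\rho(s)+\Delta(s)).$$
Insert $\Delta(s)\le\Delta(t)+\sum_{i=s}^{t-1}J(i)$ and use $\sum_{s\le i}\lambda^{t-1-s}\le\lambda^{t-1-i}/(1-\lambda)$. This proves (ii).

For (i), note that $E(t+1)\le CE(t)+J(t)$, so $E(t)\le CW(t)$ for $t<p$. Next, fix $t$ and put $\Sigma=\sum_{s=t}^{t+p-1}(\rho(s)+J(s))$. For $t\le s<t+p$, both $|u(s)-u^*(\hat a(t))|$ and $|y(s)-y^*(\hat a(t))|$ are at most $L\Sigma$. Consider the solution that starts from $x(t)$ with the same perturbation and the constant input $u^*(\hat a(t))$. By (A2), it stays within $C\Sigma$ of $x(\cdot)$ for $p$ steps. Applying (A3) to it gives
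$$E(t+p)\le\tfrac12E(t)+C\Gamma\Sigma.$$
Since $\lambda^p\ge1/2$, we also have $W(t+p)\ge(W(t)+\Sigma)/2$. Statement (i) follows by induction, for $C_0$ large enough. ◁

### *2.III. The dynamic feedback*

Define
$$\mu=\frac{1+\lambda}2,\qquad K=\frac{8LC_0^2}{1-\lambda},\qquad G=4C_0\Gamma\ge8.$$
Let $B=2^{\bar\ell}$ be the largest power of two with $B^3\le G$. Then $B\ge2$ and $G<B^6$. The state of the feedback is
$$\xi=(\alpha,r,\eta,\nu,\zeta)\in\Lambda\times\Re_+^4,\qquad\xi^*(a)=(a,0,0,0,0).$$
Here $Q(\alpha,r)$ is the search region, $\eta$ is a filtered error, $\nu$ is a decaying threshold, and $\zeta$ stores a finite memory.

*Cells.* Divide $Q(\alpha,r)$ into $B^q$ equal cubes, called *blocks*, and each block into $B^q$ equal cubes, called *cells*. Within each block, give the cells the *ranks* $1,\dots,B^q$. Order all cells by rank, breaking ties in a fixed way. This order visits every block once before it returns to any block. For $r=0$, all these cubes equal $\{\alpha\}$ but are indexed separately.

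*Lists.* To each *level* $\ell\in\{0,\dots,\bar\ell-1\}$ we associate
$$\varepsilon=2^{-\ell-1}r/G,\qquad n_\ell=\lceil8K2^\ell G/B^2\rceil.$$
Given a cell and a level, divide the cell into $n_\ell^q$ equal subcubes. Their side is at most $\varepsilon/(2K)$. Order them so that consecutive subcubes touch. Cover $[-L,L]^{q'}$ by $N_b$ cubes of side $\beta$. For each subcube in turn, and for each of these $N_b$ cubes, list one $\hat\theta\in\Theta$ with $(\hat a,\hat b)$ in their product, if there is one. The resulting list has two properties.

**(L1)** It has at most $N_bn_\ell^q$ entries, and the distances between consecutive values of $\hat a$ sum to at most $N_bn_\ell^q\varepsilon$. Indeed, entries from the subcubes numbered $i\le i'$ are at distance at most $(i'-i+1)\varepsilon/(2K)$.

**(L2)** If the cell contains the true $a$, the list contains a *good* entry, that is, one with $|\hat a-a|\le\varepsilon/(2K)$ and $|\hat b-b|\le\beta$.

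*Modes.* A *mode* is a triple $(\mathcal P,\ell,j)$. Here $\mathcal P$ is a non-empty set of cells, each meeting $\Lambda$, whose first element is the *current cell*. The integer $\ell$ is a level, and $j$ is a position in the list of the current cell at that level. In the *initial mode*, $\mathcal P$ consists of all cells meeting $\Lambda$, $\ell=0$ and $j=1$. There are at most $N$ modes, with $N$ independent of $(\alpha,r)$. Number them $0,1,\dots$, starting with the initial mode. The active mode has number $\zeta/\eta$ if $\eta>0$ and this is the number of a mode. Otherwise it has number $0$.

*Feedback.* Let $\hat\theta$ be the entry selected by the active mode, and put
$$u=k(\hat\theta,y),\qquad\bar\eta=\lambda\eta+|y-y^*(\hat a)|.$$
Exactly one of the following rules applies.

* **Wait**, if $\varepsilon<\bar\eta\le\mu\nu$. Keep $\alpha$, $r$ and the mode, and set $\eta^+=\bar\eta$, $\nu^+=\mu\nu$.
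* **Accept**, if $\bar\eta\le\varepsilon$. Delete from $\mathcal P$ all cells disjoint from $Q(\hat a,G\varepsilon)$, increase $\ell$ by one and set $j=1$.
* **Reject**, if $\bar\eta>\max\{\varepsilon,\mu\nu\}$. Move $j$ to the first later entry $\theta'$ of the list that satisfies
$$\bar\eta\le2K\big(\eta+|a(\theta')-\hat a|\big). \tag{2.8}$$
If there is none, delete the current cell and set $j=1$.

If an acceptance or rejection produces $\ell=\bar\ell$ or $\mathcal P=\varnothing$, a new *round* begins: we set $\alpha^+=\hat a$, $r^+=G\bar\eta$ and take the initial mode. Otherwise $\alpha$ and $r$ are kept. After every acceptance or rejection, with $\hat a^+,\varepsilon^+$ taken from the new mode, we set
$$\eta^+=\bar\eta+|\hat a^+-\hat a|+\varepsilon^+,\qquad\nu^+=K\eta^+. \tag{2.9}$$
In all cases, $\zeta^+$ is $\eta^+$ times the number of the new mode.

The new mode is recovered from $\xi^+$ unless $\eta^+=0$. In that case $r^+=0$, and all modes have the same $\hat a^+$ and $\varepsilon^+$.

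### *2.IV. Proofs of the main results*

**Proof of Theorem 2.2, statement 1:** Fix $\theta$ and a closed-loop solution, and put $Z(t)=|x(t)-x^*|+|\xi(t)-\xi^*(a)|$. We denote by $\tilde M$ constants that depend only on $\Gamma$ and the structural data.

*Step 1: Elementary bounds.* We have $\hat a\in Q(\alpha,r)$, $\hat a,\hat a^+\in Q(\alpha^+,r^+)$ and $\varepsilon^+\le r^+\le\max\{r,G\bar\eta\}$. With (A2), these facts give (2.3). Consequently,
$$Z(t+1)+|u(t)-u^*(a)|\le\tilde MZ(t). \tag{2.10}$$
It thus suffices to estimate $Z$, and we may assume that $Z(0)>0$.

The rules give $\eta(t+1)\ge\lambda\eta(t)+\rho(t)+J(t)$. Since $E(0)\le2Z(0)$, it follows that
$$W(t)\le2\lambda^tZ(0)+\eta(t). \tag{2.11}$$
For $t\ge1$, they also give
$$r/G^2\le\varepsilon\le\eta\le\nu,\qquad\zeta\le N\eta,\qquad\text{and hence}\quad Z\le\tilde M(E+\nu). \tag{2.12}$$

*Step 2: The initial transient.* Let $t_0$ be the first $t\ge1$ with $\eta(t)\ge2\lambda^tZ(0)$, or $t_0=\infty$ if there is none. For $1\le t<t_0$, Lemma 2.5(i) and (2.11) give $E(t)\le\tilde M\lambda^tZ(0)$. The inequality $\nu(t)\le\max\{\mu\nu(t-1),K\eta(t)\}$ gives $\nu(t)\le2K\mu^tZ(0)$. By (2.10) and (2.12),
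$$Z(t)\le\tilde M\mu^tZ(0)\quad\text{for }t\le t_0. \tag{2.13}$$
We may now assume that $t_0<\infty$, and we consider only $t\ge t_0$. Since $\eta^+\ge\lambda\eta$, we have $\eta(t)\ge2\lambda^tZ(0)>0$. Thus the mode is always recovered, and $W\le2\eta$. Lemma 2.5 and $\bar\eta\ge\eta/2$ yield
$$E\le G\eta/2\le G\bar\eta,\qquad E\le2C_0\eta+C_0\Delta,\qquad Z\le\tilde M\nu. \tag{2.14}$$
In particular, $\bar\eta\le\eta+LE\le LG\nu$ and $r^+\le LG^2\nu$. By (2.9), every step satisfies
$$\nu^+\le4KLG^2\nu. \tag{2.15}$$

No mode is repeated within a round, so a round contains at most $N$ steps other than waiting. Let $t_1>t_0$ be the first instant of the round following the one in progress at $t_0$, or $t_1=\infty$ if there is none. By (2.13)–(2.15),
$$Z(t)\le\tilde M\mu^tZ(0)\quad\text{for }t\le t_1. \tag{2.16}$$
It remains to treat the rounds that begin at or after $t_1<\infty$.

*Step 3: Each such round divides the radius by $B$.*

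**Claim:** *In these rounds, a good entry is never rejected and never skipped.*

**Proof of Claim:** Suppose that a good entry is selected at time $s$, so that $\nu(s)=K\eta(s)$, and that the feedback waits at times $s,\dots,t-1$. By Lemma 2.5(iii) and (2.14),
$$\rho(i)\le2LC_0^2\big(\lambda^{i-s}\eta(s)+\Delta\big)\quad\text{for }s\le i\le t.$$
Put $e=t+1-s$. Since $\mu^e\ge\lambda^e+e\lambda^{e-1}(1-\lambda)/2$, we obtain
$$\bar\eta(t)\le\big(\lambda^e+2LC_0^2e\lambda^{e-1}\big)\eta(s)+\frac{2LC_0^2}{1-\lambda}\Delta\le\frac K2\mu^e\eta(s)+\frac K4\Delta\le\frac{\mu\nu(t)}2+\frac\varepsilon8.$$
So the entry is not rejected at time $t$.

Next, suppose that some entry $\hat\theta$ is rejected, and let $\theta'$ be a good entry of the same list. By (2.14) and $\varepsilon<\bar\eta$,
$$\bar\eta\le\eta+LE\le K(\eta+\Delta)\le K\big(\eta+|a(\theta')-\hat a|\big)+\bar\eta/2.$$
Thus $\theta'$ satisfies (2.8) and cannot be skipped. The claim is proved.

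Consider a round that begins at $s\ge t_1$. By (2.14), $|\alpha-a|=\Delta(s-1)\le G\bar\eta(s-1)=r$, and $r>0$. Hence some cell of the initial set $\mathcal P$ contains $a$. An acceptance does not delete this cell, because then $\Delta\le G\bar\eta\le G\varepsilon$. A rejection does not delete it, by (L2) and the Claim, because each list is started at $j=1$. Therefore the round can end only by an acceptance at level $\bar\ell-1$, and then
$$r^+\le G\varepsilon=r/B. \tag{2.17}$$

*Step 4: Each such round lasts at most $CG^q$ steps.* Put $\Phi(t)=\ln(\mu^{-t}\nu(t))$. Waiting leaves $\Phi$ unchanged. Split the round into *scans*, the maximal intervals on which $\mathcal P$ and $\ell$ are constant. At a rejection that does not end a scan, (2.8), (2.9) and (2.12) give
$$\nu^+\le K(2K+1)(\eta+J)\le3K^2\nu\,e^{J/\varepsilon}.$$
We use (L1) for these rejections and (2.15) for the last step of the scan. At any time during a scan at level $\ell$, or immediately after it, $\Phi$ has increased since the start of the scan by at most
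$$N_bn_\ell^q\big(1+\ln(3K^2/\mu)\big)+\ln(4KLG^2/\mu)\le C\,(2^\ell G/B^2)^q. \tag{2.18}$$
The last inequality uses $G/B^2\ge G^{1/3}$.

Label each scan by the rank of its current cell and by its level. Both are non-decreasing during the round, so at most $B^q+\bar\ell\le2B^q$ labels occur. At level $\ell$, all cells of $\mathcal P$ meet one cube of radius $2^{-\ell}r$. Such a cube meets at most $(2^{-\ell}B+2)^q\le(2^{1-\ell}B)^q$ blocks. Each block has one cell of each rank, and a cell is scanned at most once per level. Hence at most $(2^{1-\ell}B)^q$ scans share a label with level $\ell$. By (2.18), together they increase $\Phi$ by at most $C(G/B)^q$. Summing over the labels, we find that $\Phi(t)-\Phi(s)\le CG^q$ throughout the round.

By (2.9), $\nu(s)\le3Kr$. With (2.12), every instant $t$ of the round satisfies
$$r/G^2\le\nu(t)\le3Kr\,\exp(CG^q)\,\mu^{t-s}. \tag{2.19}$$
The round therefore ends, after at most $T_*=CG^q$ steps.

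*Step 5: Conclusion.* By (2.14) and (2.19), $Z\le\tilde Mr$ throughout each of these rounds. Since $r(t_1)\le Z(t_1)$, inequality (2.17) gives
$$Z(t)\le\tilde MB^{1-(t-t_1)/T_*}Z(t_1)\quad\text{for }t\ge t_1.$$
Together with (2.10) and (2.16), this proves (2.2) with the rate $\min\{\ln(1/\mu),(\ln B)/T_*\}$. Since $\ln B\ge(\ln\Gamma)/6$, $G=4C_0\Gamma$ and $\Gamma^{-q}\ln\Gamma\le1$, this rate is at least (2.4) for a structural $c>0$. ◁

**Proof of Theorem 2.2, statements 2 and 3:** Let $L^*\ge1$ be a Lipschitz constant of $\xi^*$, and choose $p\ge1$ with $ML^*e^{-\sigma p}\le1/2$. Let $x(\cdot)$ be a solution with $u\equiv u^*(\hat a)$, and put $R_p=\max_{t<p}|y(t)-y^*(\hat a)|$. Let $(\tilde x,\xi)$ be the closed-loop solution starting at $(x(0),\xi^*(\hat a))$, with the same $\theta$ and the same perturbation. Put
$$\delta(t)=|\tilde x(t)-x(t)|+|\xi(t)-\xi^*(\hat a)|.$$
Then $\delta(0)=0$. By (A2) and by (2.3) applied at $\hat a$,
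$$\delta(t+1)\le L\delta(t)+LM\big((L+1)\delta(t)+R_p\big)\quad\text{for }t<p.$$
Hence $\delta(p)\le\Gamma R_p$ for some $\Gamma\ge2$ depending only on $L,M,p$. Finally,
$$|x(p)-x^*|+|\hat a-a|\le|\tilde x(p)-x^*|+|\alpha(p)-a|+\delta(p),$$
and (2.2) gives (A3). This proves statement 2.

Now let $y=x$ and $Y=S$. Estimate (2.2) at $t=0$ and $t=1$ implies (2.3), so every stabilizer is regular. It remains to show that (A3) is equivalent to (2.5). Apply $u\equiv u^*(\hat a)$, and write $\Delta=|\hat a-a|$ and $E(t)=|x(t)-x^*|+\Delta$.

If (2.5) holds, then $\gamma\Delta\le(L+1)R_2$. Also $E(0)\le R_2+(L+1)\Delta$ and $E(2)\le(L^2+1)^2E(0)$. This gives (A3) with $p=2$.

Conversely, suppose that (A3) holds. Take $x(0)=y^*(\hat a)$ and a constant $d$, and let $e$ be the left side of (2.5). Then $|x(t)-y^*(\hat a)|\le tL^te$ and $E(0)\le(L+1)\Delta$. Choose $i$ with $2^{-i}(L+1)\le1/2$. Applying (A3) $i$ times gives $\Delta\le E(ip)\le\Delta/2+2\Gamma ipL^{ip}e$, which implies (2.5). ◁

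**Proof of Theorem 2.3:** Take $x^*=y^*=0$ and $u^*=k(\theta,y)=\theta$. Assumptions (A1) and (A2) are immediate. For $u\equiv\hat a$ we have $x(p)+|\hat a-a|\le2|\hat a-a|\le\Gamma y(1)$, which gives (A3).

Put $\omega=[\Gamma/2]-1\ge4$ and $T=\lceil(\omega/3)^q\rceil-1$. Then $3^qT<\omega^q$ and $T\ge(\omega/3)^q/4\ge(\Gamma/10)^q/4$. We construct nested cubes $Q_i$ of side $\omega^{-i}$, starting from $Q_0=[0,1]^q$. For $iT\le t<(i+1)T$, answer the input $u(t)$ produced by the given rule with
$$x(t+1):=\max\{\operatorname{dist}(u(t),Q_i),\ \omega^{-i-1}\}.$$
Divide $Q_i$ into $\omega^q$ equal subcubes. Each input is at distance less than $\omega^{-i-1}$ from at most $3^q$ of them. Hence some subcube $Q_{i+1}$ is at distance at least $\omega^{-i-1}$ from all $T$ inputs of this stage.

Let $\theta$ be the common point of the cubes $Q_i$. For $t$ in stage $i$,
$$x(t+1)\le|u(t)-\theta|\le\operatorname{dist}(u(t),Q_i)+\omega^{-i}\le(\omega+1)\,x(t+1).$$
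Thus $d(t):=x(t+1)/|u(t)-\theta|$ lies in $[2/\Gamma,1]$, and the constructed sequence is a closed-loop solution of (2.6). It satisfies $x(t+1)\ge\omega^{-1-t/T}$, which implies the stated bound. ◁

**Proof of Theorem 2.4:** 1) For $t\ge p$ we have $w(t)=y^{(p)}(t)$. Put $N_0=p+(I+2)T$, and suppose that $w(t)\notin A$ for $p\le t<N_0$. Then the timer $\tau$ runs cyclically, so each $\theta_i$ is used at $T$ consecutive instants of this interval. This contradicts (H3′). Hence $w(t_1)\in A$ for some $t_1\in[p,N_0)$, and (H2) gives $\hat\theta(t)=\theta$ for all $t>t_1$.

From then on, (H3′) with $\hat\theta=\theta$ shows that each reset of $\tau$ is followed by a visit of $w$ to $A$ before $\tau$ reaches $T$. Therefore $u=k(\theta,y)$ for all $t\ge N_0$.

Near $z^*$ we have $\tau=0$ and $w\in A$, so (B) gives $|z^+-z^*|\le\tilde L|z-z^*|$ for some $\tilde L$. The closed-loop mapping is bounded, so this inequality holds globally with a larger $\tilde L$, as in [1, Lemma 2.2]. It controls the first $N_0+p+1$ steps. In the same way, $|y-y^*|\le\tilde L|x-x^*|$ holds globally. Also $\tau^+\le\tilde L|w-w^*|$, because $\tau^+=0$ for $w$ near $w^*$. By (H1), $x-x^*$ decays at rate $\sigma_0$ after time $N_0$. The last two inequalities transfer this estimate to $w$ and $\tau$.

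2) Fix $\theta_0\in\Theta$. Choose $\delta>0$ such that $A$ contains all points of $Y^p$ within $2\delta$ of $w^*(\theta_0)$. By (H1), (B) and the boundedness of $S$, there is $T(\theta_0)\ge p$ such that every solution with $\theta=\hat\theta=\theta_0$ has $y^{(p)}(T(\theta_0))$ within $\delta$ of $w^*(\theta_0)$. By uniform continuity, $y^{(p)}(T(\theta_0))\in A$ for all solutions whenever $\theta$ and $\hat\theta$ both lie in a sufficiently small neighborhood of $\theta_0$. Finitely many such neighborhoods, with centers $\theta_1,\dots,\theta_I$, cover $\Theta$. Then (H3′) holds with $T=1+\max_iT(\theta_i)$. ◁

## 3. Application to Freeway Traffic Control

### *3.I. The freeway model*

We use the model of [1,13], with $n$ cells and state $x\in S=\prod_{i=1}^n(0,\bar x_i]$. Cell $i$ has an attempted external inflow $v_i\in[0,v_i^{\max}]$, an exit rate $P_i$, a demand $\varphi_i=\varphi_i(x_i)$ with $0<\varphi_i(z)<z$, and a supply $\psi_i=\min\{C_i,c_i(\bar x_i-x_i)\}$ with $C_i>0$, $c_i\in(0,1]$. With $\varphi_0=0$ and $P_0=0$, the dynamics are
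$$x_i^+=x_i-O_i+\min\{\psi_i,\ v_i+(1-P_{i-1})\varphi_{i-1}\}. \tag{3.1}$$
The outflows are $O_n=\varphi_n$ and, for $i=2,\dots,n$,
$$O_{i-1}=(1-d_i)\min\Big\{\varphi_{i-1},\frac{\max(0,\psi_i-v_i)}{1-P_{i-1}}\Big\}+d_i\min\Big\{\varphi_{i-1},\frac{\psi_i}{1-P_{i-1}}\Big\}.$$
The perturbations $d_i(t)\in[0,1]$ describe merging priorities. The inflows with indices in a set $R$ form the control $u$, and the other inflows are unknown constants.

### *3.II. Measurements and unknown parameters*

In [1], all flows are measured and the demands are linear in the uncongested region. Here we measure only $y=x$, and we prescribe the densities $x_i^{\rm set}$ of the controlled cells. The unknown $\theta$ comprises the functions $\varphi_i$, the numbers $P_i,C_i,c_i$ and the uncontrolled inflows. Let $\Theta$ be any set of such models that satisfy the following, with common constants $\delta\in(0,1)$, $m_i\in(0,\bar x_i)$, $M_0$, $\sigma_0$.

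**(F1)** *$0\le P_i\le1-\delta$ for $i<n$. Each $\varphi_i$ has Lipschitz constant $1/\delta$ and satisfies $\varphi_i(z)-\varphi_i(z')\ge\delta(z-z')$ for $0<z'\le z\le m_i$. Moreover, $v_i^{\max}+(1-P_{i-1})\varphi_{i-1}(m_{i-1})\le\psi_i(m_i)$.*

**(F2)** *There is an equilibrium $x^*\in\prod_{i=1}^n(0,m_i]$, with admissible inflows $v^*$, such that $x_i^*=x_i^{\rm set}$ for $i\in R$.*

**(F3)** *For some model-dependent $\underline v_i\in[0,v_i^*]$ and $\gamma_j\in[0,1/\delta]$, assumption (A1) holds for the feedback*
$$k_i(\theta,x)=v_i^*-(v_i^*-\underline v_i)\min\Big\{1,\sum_{j=1}^n\gamma_j\max(0,x_j-x_j^*)\Big\},\qquad i\in R.$$

The feedback in (F3) is the nominal design of [13], recalled in [1, Theorem 3.1]. We assume that its estimate is uniform over $\Theta$.

**Corollary 3.1:** *Under (F1)–(F3), system (3.1) has an adaptive exponential stabilizer with $n+4$ states that uses only density measurements.*

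**Proof:** Put $a_i=v_i^*$ for $i\in R$, $a_i=x_i^*$ for $i\notin R$, and $b=((\underline v_i)_{i\in R},\gamma_1,\dots,\gamma_n)$. The right side of (3.1) is Lipschitz in $(x,u)$, uniformly in $(d,\theta)$. The feedback is uniformly Lipschitz in $(a,x)$. Changing $b$ to $\hat b$ with $a$ fixed changes it by at most a constant times $|\hat b-b|\,|x-x^*|$. Thus (A2) holds.

Let $(\hat x^*,\hat u^*)$ be the equilibrium of another model in $\Theta$. By (F1), no supply constraint of the true model restricts the flows at this point. Subtracting the equilibrium equations of the true model, we find that the $i$-th component of $e:=f(d,\theta,\hat x^*,\hat u^*)-\hat x^*$ is
$$e_i=(\hat v_i-v_i^*)-\big(\varphi_i(\hat x_i^*)-\varphi_i(x_i^*)\big)+(1-P_{i-1})\big(\varphi_{i-1}(\hat x_{i-1}^*)-\varphi_{i-1}(x_{i-1}^*)\big),$$
where $\hat v_i$ is the applied inflow. The first term vanishes for $i\notin R$, and the second vanishes for $i\in R$. Hence
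$$\delta|\hat a_i-a_i|\le|e_i|+\delta^{-1}|\hat a_{i-1}-a_{i-1}|,$$
with the last term absent for $i=1$. By induction, $|\hat a-a|\le n\delta^{-2n}|e|$. This is (2.5), and Theorem 2.2 applies. ◁

## 4. Concluding Remarks

For globally Lipschitz systems with uniform nominal stabilizers, exact identification is not needed for robust global adaptive exponential stabilization. Detectability of the equilibrium suffices, and the optimal worst-case rate has order $\Gamma^{-q}\ln\Gamma$. The feedback uses the nominal law, the mappings $a,b,y^*$ and the constants in the assumptions, but neither $f,h$ nor a Lyapunov function. The feedback is discontinuous, its overshoot constant $M$ may be very large, and measurements are assumed exact. We have not determined the best dependence on $q$ of the constant in (2.4).

## References

[1] I. Karafyllis, M. Kontorinaki and M. Papageorgiou, "Robust global adaptive exponential stabilization of discrete-time systems with application to freeway traffic control", arXiv:1509.00257.

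[2] I. Karafyllis and M. Krstic, "Adaptive certainty-equivalence control with regulation-triggered finite-time least-squares identification", Parts I and II, arXiv:1609.03016, arXiv:1609.03017.

[3] I. Karafyllis, M. Kontorinaki and M. Krstic, "Adaptive control by regulation-triggered batch least-squares estimation of non-observable parameters", arXiv:1811.10833.

[4] M. Fu and B. R. Barmish, "Adaptive stabilization of linear systems via switching control", *IEEE Trans. Automat. Control*, 31, 1986.

[5] D. E. Miller, "Classical discrete-time adaptive control revisited: exponential stabilization", arXiv:1705.01494.

[6] A. Shakouri, M. Heidema and H. J. van Waarde, "Robust stabilization of discrete-time linear systems requires nonlinear dynamic feedback", arXiv:2608.19010.

[7] E. D. Sontag, "Conditions for abstract nonlinear regulation", *Information and Control*, 51, 1981.

[8] M. G. Safonov and T.-C. Tsao, "The unfalsified control concept and learning", *IEEE Trans. Automat. Control*, 42, 1997.

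[9] E. D. Sontag and Y. Wang, "Output-to-state stability and detectability of nonlinear systems", *Systems & Control Letters*, 29, 1997.

[10] R. W. Brockett and D. Liberzon, "Quantized feedback stabilization of linear systems", *IEEE Trans. Automat. Control*, 45, 2000.

[11] M. S. Chong, D. Nešić, R. Postoyan and L. Kuhlmann, "Parameter and state estimation of nonlinear systems using a multi-observer under the supervisory framework", arXiv:1403.4647.

[12] S. Cabello and P. Giannopoulos, "Searching in Euclidean spaces with predictions", arXiv:2408.04964.

[13] I. Karafyllis, M. Kontorinaki and M. Papageorgiou, "Global exponential stabilization of freeway models", arXiv:1408.5833.
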